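# A memory threshold for adaptive shot allocation in variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a variational quantum algorithm depends heavily on how many shots its optimizer requests. The gCANS optimizer makes this number inversely proportional to the squared gradient norm. Since that norm is unknown, the implemented algorithm substitutes a moving average of past gradient estimates. Here we ask what the substitution costs, and we find that it can instead save a factor of the condition number $\kappa$. With the true gradient norm, gCANS asymptotically uses $\Theta(\kappa)$ times the minimax number of shots, and this holds at every regular, ill-conditioned minimum. With the moving average there is a sharp threshold. If the average forgets faster than gradient descent converges, the factor $\kappa$ remains. If it forgets more slowly, the factor disappears. We compute the leading constant on both sides of the threshold. At half the threshold forgetting rate, gCANS attains the minimax shot constant using twice as many iterations as exact gradient descent. The cost results hold almost surely, for discrete shot noise and estimated variances, and without convexity.

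## I. Introduction

Variational quantum algorithms (VQAs) train a parameterized circuit using gradients estimated from repeated measurements. Their run time and price depend on both the number of iterations and the number of shots. Few shots are needed far from a minimum and many are needed close to it, which has motivated optimizers that choose their own shot counts [1, 2].

The global Coupled Adaptive Number of Shots (gCANS) method of Gu, Lowe, Dub, Coles and Arrasmith [1] maximizes the guaranteed decrease in cost per shot. The resulting rule has $\|\nabla f\|^2$ in its denominator, and Ref. [1] proves that this idealized rule converges geometrically. The implemented algorithm replaces $\nabla f$ by an exponential moving average with constant $\mu=0.99$. The average is presented there as a forecast of an inaccessible quantity, which suggests that an exact forecast would be best.

In this work we ask whether gCANS would actually do better if it knew the gradient norm. It can do much worse. Let $\alpha$ be the learning rate and $\lambda$ the smallest nonzero curvature at the minimum. The shot cost is governed by the ratio
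$$x=\frac{1-\mu}{\alpha\lambda},$$
and it changes by a factor of order $\kappa$ as $x$ crosses $1$. Table I summarizes the results.

| Denominator of the shot rule | Rate per iteration | Shots relative to minimax |
|---|---|---|
| True gradient | $2/\kappa$ | between $\kappa/2$ and $\kappa$ |
| Average, $\mu=0.99$ | $2/\kappa$ | at least $\kappa/5$ |
| Average, fixed $x>1$ | $2/\kappa$ | $\kappa(1-1/x)^2$ |
| Average, fixed $x<1$ | $2x/\kappa$ | $O(1)$, given by Eq. (6) |
| **Average, $x=1/2$** | $1/\kappa$ | **at most 1** |

*Table I. Leading behavior as $\kappa=L/\lambda\to\infty$, with $\alpha=1/L$ and $L$ the Lipschitz constant supplied to the optimizer.*

We first review earlier work and define the two rules. We then state our convergence and cost theorems and discuss their consequences. Proofs are in the appendices.

## II. Background

### A. Gradient Estimates

The parameter shift rule provides a bounded random variable $X_i$ with mean $\partial_if(\theta)$ and standard deviation $\sigma_i(\theta)$. We count one sample of $X_i$ as one shot. Counting the two shifted circuits separately would double every shot count below.

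At iteration $t$, the estimate $g_{t,i}$ is the mean of $s_{t,i}$ fresh samples, and
$$\theta_{t+1}=\theta_t-\alpha g_t .$$
We write $n_t=\sum_i s_{t,i}$ and $N_T=\sum_{t<T}n_t$.

### B. The Cost of a Run

Suppose $\theta_t\to\theta^*$, and let $\Delta_t=f(\theta_t)-f(\theta^*)$. We define the *rate* and the *shot constant* by
$$\rho=-\lim_{T\to\infty}\frac{\ln\Delta_T}{T},\qquad \mathcal C=\lim_{T\to\infty}\frac{\sum_{t<T}n_t\Delta_t}{\ln N_T}.\tag{1}$$
A training curve $\Delta=c/N$, which needs $c/\epsilon$ shots for accuracy $\epsilon$, has shot constant $c$. The definition is the logarithmic cost that Lai and Robbins used for stochastic approximation [3].

As a yardstick, take $f=\frac\lambda2\|\theta-\theta^*\|^2$ with Gaussian samples. Finding $\theta^*$ is then the problem of estimating $d$ Gaussian means. With $N_i$ samples of component $i$, the minimax expected gap is $\sum_i\sigma_i^2/(2\lambda N_i)$. The best split of $N$ samples gives $\mathcal C_*/N$, where
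$$\mathcal C_*=\frac{S^2}{2\lambda},\qquad S=\sum_i\sigma_i .$$
We call $\mathcal C_*$ the minimax shot constant. It is a worst case over Hessians with smallest eigenvalue $\lambda$, and iterate averaging [4] can do better on particular Hessians.

### C. Shot Adaptive Methods

Batch sizes proportional to $1/\|\nabla f\|^2$ go back to the norm test [5] and to the derivation of CABS [6]. The iCANS method [2] brought such rules to VQAs, together with the moving averages. The guarantees for gCANS [1] and its extension Refoqus [7] assume exact gradient norms and count only iterations.

The closest work is that of Jastrzębski [8], who analyzes an implementable rule driven by past squared gradient norms. He proves geometric convergence and a non-asymptotic bound of $O(\kappa\sigma^2/(\lambda\epsilon))$ samples, and notes that the factor $\kappa$ is not removed. We show that the idealized rule does incur this factor, and we determine when a moving average removes it.

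Greedy step sizes are known to perform poorly under anisotropy. See Ref. [9] and, for idealized line search on high-dimensional noiseless least squares, Ref. [10]. Thresholds are also classical for *prescribed* schedules, both for step sizes of order $1/t$ [11] and for growing batches [12]. In our setting the schedule is generated by feedback from the noise that it controls.

## III. The Idealized and Averaged Rules

Put $\ell=L\alpha$ and $\nu=(2-\ell)/(2\ell)$. The gCANS rule is
$$s_{t,i}=\max\left\{s_{\min},\left\lceil\frac{\hat\sigma_{t,i}\sum_j\hat\sigma_{t,j}}{\nu\|v_t\|^2}\right\rceil\right\},\qquad s_{\min}\ge2 .\tag{2}$$

The **idealized rule** uses $v_t=\nabla f(\theta_t)$ and $\hat\sigma_{t,i}=\sigma_i(\theta_t)$.

The **averaged rule** starts with $s_{\min}$ shots per component and then uses $v_t=\chi_t$, the bias-corrected moving average
$$\chi_{t+1}=(1-b_t)\chi_t+b_tg_t,\qquad b_t=\frac{1-\mu}{1-\mu^{t+1}} .\tag{3}$$
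Here $\hat\sigma_{t,i}^2$ is either the exact variance or the same moving average of the sample variances. The second choice is the practical method of Ref. [1]. Our proofs use only that $b_t\to1-\mu$.

If $v_t$ is exactly zero, Eq. (2) requests infinitely many shots. We read this as an exact gradient step, and we exclude such runs from the cost statements.

## IV. Convergence Analysis

We make the following assumptions.

1. The function $f:\mathbb R^d\to\mathbb R$ is $C^2$ and bounded below, with $L$-Lipschitz gradient, and $d\ge3$.
2. Samples are unbiased and conditionally independent across shots and components. Their errors are uniformly bounded, and each $\sigma_i$ is continuous.
3. The learning rate satisfies $0<\alpha\le1/L$.
4. For the averaged rule, $0<\mu<1$ and $\nu(1-\mu)<1/2$.

A local minimum $\theta^*$ is *regular* if its Hessian $H$ is nonzero, all $\sigma_i=\sigma_i(\theta^*)$ are positive, and
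$$\|\nabla f(\theta)\|\ge c\operatorname{dist}(\theta,\mathcal M)$$
near $\theta^*$ for some $c>0$. Here $\mathcal M$ is the set of critical points with value $f(\theta^*)$. The inequality holds at nondegenerate minima, and it also allows the manifolds of minima created by redundant circuit parameters. A *regular run* is one on which $v_t$ never vanishes and $\theta_t$ converges to a regular minimum.

**Theorem 1 (Convergence and speed limit).** *Under Assumptions 1–4:*

*(a) With exact variances, both rules satisfy $\sum_t\mathbb E\|\nabla f(\theta_t)\|^2<\infty$. If $f$ is strongly convex, then $\mathbb E f(\theta_t)-\min f$ decays geometrically.*

*(b) For either rule, on almost every regular run, the limits (1) exist and are positive and finite, and $T^{-1}\ln N_T\to\rho$. They depend only on $H$, the $\sigma_i$, $L$, $\alpha$ and $\mu$.*

*(c) For the averaged rule, $\rho\le2\ln(1/\mu)$.*

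By part (a), with exact variances, almost every run on a strongly convex cost converges to the minimum. By part (c), the choice $\mu=0.99$ asymptotically needs more than 114 iterations per decimal digit of accuracy, however well conditioned the problem is.

## V. Shot Cost Analysis

Let $e_j$ be orthonormal eigenvectors of $H$ with eigenvalues $\lambda_j$, labeled so that $\lambda_1=\lambda$ is the smallest positive one. Define
$$\kappa=\frac L\lambda,\qquad D=\operatorname{diag}\left(\frac{\sigma_i}{S}\right),\qquad p_j=e_j^{\mathsf T}De_j,\qquad p_{\min}=\min_i\frac{\sigma_i}S .$$
Thus $\sum_jp_j=1$ and $p_j\ge p_{\min}$.

We let $\kappa\to\infty$ with $\ell$ fixed, and assume $p_{\min}\ge\kappa^{-K_0}$ for an arbitrary fixed $K_0$. Error terms are otherwise uniform in the dimension and the landscape. In particular, no spectral gap is assumed.

**Theorem 2 (Memory threshold).** *The limits of Theorem 1(b) satisfy the following.*

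*(i) For the idealized rule, $\rho=(2+o(1))\alpha\lambda$ and*
$$(1-\delta-o(1))\frac{\kappa}{2-\ell}\le\frac{\mathcal C}{\mathcal C_*}\le(1+o(1))\frac{\kappa}{2-\ell},\qquad\delta=\frac{\operatorname{Tr}(DH)}{2L}\le\frac12 .\tag{4}$$

*(ii) For the averaged rule with $\mu$ fixed and $\nu(1-\mu)\le1/50$, we have $\rho=(2+o(1))\alpha\lambda$, and $\mathcal C/\mathcal C_*\ge\kappa/5$ for large $\kappa$.*

*(iii) For the averaged rule with $1-\mu=x\alpha\lambda$ and $x>1$, we have $\rho=(2+o(1))\alpha\lambda$ and*
$$\frac{\mathcal C}{\mathcal C_*}=(1+o(1))\frac{\kappa}{2-\ell}\left(1-\frac1x\right)^2 .\tag{5}$$

*(iv) For the averaged rule with $1-\mu=x\alpha\lambda$ and $x<1$, we have $\rho=(2+o(1))x\alpha\lambda$ and*
$$\frac{\mathcal C}{\mathcal C_*}=\frac{1+o(1)}{2x}\sum_{j:\lambda_j>0}\frac{p_j}{(1-x\lambda/\lambda_j)(2-\alpha\lambda_j)} .\tag{6}$$
*In particular, $x=1/2$ gives $\mathcal C\le(1+o(1))\,\mathcal C_*$.*

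*Parts (iii) and (iv) are uniform for $x$ in compact subsets of $(0,\infty)\setminus\{1\}$.*

Part (ii) covers both settings used in Ref. [1], namely $\mu=0.99$ with $\ell=1$ or $\ell=1/2$. For an observable with Pauli coefficients $c_k$, two parameter shifts give $H_{ii}\le\sum_k|c_k|$. The bound $L=d\sum_k|c_k|$ of Ref. [1] therefore gives $\delta\le1/(2d)$, and the two sides of Eq. (4) nearly coincide.

The mechanism can be described informally. The idealized rule buys enough shots to make every single step productive. However, the flattest direction takes about $\kappa$ steps to relax, and the iteration already averages the noise over those steps. The rule thus buys $\kappa$ times more precision than it needs.

For $x>1$ the moving average follows the true gradient and inherits this waste. For $x<1$ it is dominated by old gradients and decays essentially like $\mu^t$. It then greatly overestimates the gradient along the flattest direction, and the overestimate cancels the waste.

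## VI. Discussion

We have shown that the moving average determines the asymptotic cost of gCANS. We draw three consequences.

i) The idealized rule is the wrong target. For $\alpha=1/L$ and large $\kappa$, the averaged rule with $x=1/2$ beats it in shots by a factor of at least about $\kappa/2$, at the price of twice as many iterations.

ii) For $x<1$, gCANS generates a geometric shot schedule with ratio approximately $\mu^{-2}$. This suggests why Ref. [1] found carefully tuned geometric schedules competitive. The feedback matters when the ratio is too large. On a quadratic, a prescribed schedule has $\mathbb E\Delta_t\ge c(1-\alpha\lambda)^{2t}$, so a ratio above $(1-\alpha\lambda)^{-2}$ destroys the $1/N$ law. By Theorem 1(b), gCANS keeps a finite shot constant.

iii) A good $\mu$ can be read from the shot log. During a long run at $\mu=0.99$ with large $\kappa$, the total shot count grows by a factor $r\approx e^{2\alpha\lambda}$ per iteration. Setting $\mu=r^{-1/4}$ then gives $x\approx1/2$ without measuring the Hessian.

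Our cost results are asymptotic, first in the run length and then in $\kappa$. We do not bound the length of the transient or treat the critical window around $x=1$, and we report no numerical experiments. The size of the saving at chemical accuracy therefore remains to be measured.

## Appendix A: Proof of Theorem 1

Write $y_t=\nabla f(\theta_t)$ and $\xi_t=g_t-y_t$, and set
$$b=1-\mu,\qquad a_j=\alpha\lambda_j\in[0,\ell],\qquad a=a_1 .$$
Let $h=\min(a,b)$ for the averaged rule and $h=a$ for the idealized rule. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on everything preceding the samples of iteration $t$.

### 1. Descent

With exact variances, Eq. (2) gives $\mathbb E_t\|\xi_t\|^2\le\nu\|v_t\|^2$. Put $\alpha'=\alpha(2-\ell)/2$. Smoothness yields
$$\mathbb E_tf(\theta_{t+1})\le f(\theta_t)-\alpha'\|y_t\|^2+\tfrac12\alpha'\|v_t\|^2 .$$
For the averaged rule, convexity of the squared norm gives
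$$\mathbb E_t\|\chi_{t+1}\|^2\le(1-b_t+\nu b_t^2)\|\chi_t\|^2+b_t\|y_t\|^2 .$$

As in Ref. [8], we add the variance budget to the potential. Let $\Phi=f-\inf f+w\alpha'\|\chi\|^2/b$. When $b_t=b$,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\alpha'(1-w)\|y_t\|^2-\alpha'\left(w(1-\nu b)-\tfrac12\right)\|\chi_t\|^2 .\tag{A1}$$
By Assumption 4, some $w<1$ makes both coefficients positive. Since $b_t\to b$, the actual coefficients are bounded below by a positive constant for all large $t$. For the idealized rule, take $\Phi=f-\inf f$.

Summing over $t$ proves the first claim of (a). Under strong convexity $\|y_t\|^2\ge c(f(\theta_t)-\min f)$, so $\mathbb E\Phi_t$ decays geometrically. This proves (a).

### 2. The limiting chain

For the averaged rule, let $z=(y,\chi)$ range over $V=\operatorname{range}(H)\times\mathbb R^d$, and define
$$Az=\big((I-\alpha H)y,\ \mu\chi+by\big),\qquad B\xi=(-\alpha H\xi,\ b\xi),\qquad v(z)=\chi .$$
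For the idealized rule, keep only the first component and let $v(z)=y$. The *limiting chain* is
$$z_{t+1}=Az_t+B\xi_t,\qquad\xi_t=\sqrt\nu\,\|v_t\|D^{1/2}Z_t,\tag{A2}$$
where $v_t=v(z_t)$ and the $Z_t$ are independent standard Gaussian vectors.

This is the algorithm with Gaussian noise on the quadratic whose gap is $\Delta(z)=\frac12y^{\mathsf T}H^+y$, where $H^+$ is the pseudoinverse. The chain is scale invariant, so its direction $z_t/\|z_t\|$ is a Markov chain. We study it in the manner of Furstenberg [13].

Below, $\Lambda$ denotes quantities bounded by a polynomial in $1/h$ and $1/p_{\min}$, with coefficients depending only on $\nu$.

**Lemma 1.** *If $\|z_0\|=1$, then $\mathbb P(\|v_1\|\le r)\le\Lambda r$ for the idealized rule and $\mathbb P(\|v_1\|\le r)\le\Lambda r^{5/2}$ for the averaged rule. The direction has a unique stationary law $\pi$, and*
$$\gamma:=\mathbb E_\pi\ln\frac{\|z_1\|}{\|z_0\|}\in(-\infty,0),\qquad\mathbb E_\pi\left(\frac{\|z\|}{\|v\|}\right)^{9/4}\le\Lambda .\tag{A3}$$

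*Proof.* For the idealized rule, $e_1^{\mathsf T}y_1$ is Gaussian with variance $\nu a^2p_1$, which gives the first bound.

For the averaged rule, put $\tau=\|\chi_0\|$. We may assume $r\le b/8$. Three independent coordinates of $\xi_0$ give
$$\mathbb P(\|\chi_1\|\le r)\le\Lambda(r/\tau)^3 .$$
The same probability is also at most $\Lambda\tau^{15}$. This is trivial for $\tau>b/8$. For $\tau\le b/8$ we have $\|\mu\chi_0+by_0\|\ge5b/8$, so the event forces $\|\xi_0\|\ge1/2$, and Markov's inequality applies. The geometric mean of the two bounds, with weights $5/6$ and $1/6$, is $\Lambda r^{5/2}$.

Since $y_1=y_0-\alpha H(\chi_1-\mu\chi_0)/b$, we have
$$\|z_1\|\le C(\|z_0\|+\|\chi_1\|)/b .\tag{A4}$$
This gives the moment bound in (A3) for any stationary law. For the idealized rule that bound is trivial. For both rules $\|v_1\|\le\|z_1\|\le C(1+\|\xi_0\|)$, so $\ln\|z_1\|$ has $L^2$ norm $O(1+\ln\Lambda)$.

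The direction chain is weakly continuous on a compact sphere, so it has a stationary law. For uniqueness, note that $v_1\neq0$ almost surely. Given $z_1$, the pair $(\xi_1,\xi_2)$ then has an almost everywhere positive density. The map $(\xi_1,\xi_2)\mapsto AB\xi_1+B\xi_2$ is onto $V$: for the averaged rule, its determinant in a mode with $a_j>0$ has modulus $a_jb^2$, and the other cases are immediate.

Thus the law of $z_3$ is equivalent to Lebesgue measure from every starting point. All stationary laws are therefore equivalent. Distinct ergodic laws are mutually singular, so there is only one.

Finally, $\Phi$ is a positive definite quadratic form on $V$ with $\mathbb E\Phi(z_1)\le(1-c)\Phi(z_0)$. By stationarity, $\gamma$ can be computed in any norm, so Jensen's inequality gives $\gamma<0$. ∎

### 3. From the algorithm to the chain

We use two standard facts [14]. First, adapted events $F_{t+1}$ occur finitely often exactly when $\sum_t\mathbb P_t(F_{t+1})<\infty$, almost surely. This is Lévy's Borel–Cantelli lemma. Second, for integrable adapted $W_t$ and $p>1$,
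$$\frac1T\sum_{t<T}(W_{t+1}-\mathbb E_tW_{t+1})\to0$$
almost surely on the event that $\mathbb E_t|W_{t+1}|^p$ is bounded in $t$. We call this the strong law.

**Lemma 2.** *On almost every regular run, $\rho=-2\gamma=\lim T^{-1}\ln N_T$, and*
$$\frac{\mathcal C}{\mathcal C_*}=\frac{Q}{\nu\rho},\qquad Q:=\mathbb E_\pi\frac{2\lambda\Delta(z)}{\|v\|^2}.\tag{A5}$$

*Proof.* Here $z_t$ denotes the state of the actual algorithm. Constants may depend on the run, and estimates hold for large $t$.

*Step 1: the variance estimates are consistent.* Convergence of $\theta_t$ implies that $g_t$, $\xi_t$ and $v_t$ tend to zero. Hence $\sum_t\mathbb P_t(|\xi_{t,i}|>\epsilon)<\infty$ for every $\epsilon>0$.

Fix a large integer $k$ and a sufficiently small $\epsilon_k>0$. If $s_{t,i}<k$, then $\xi_{t,i}$ is bounded and has variance bounded below, so $\mathbb P_t(|\xi_{t,i}|>\epsilon_k)$ is bounded below. This can happen only finitely often.

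If $s_{t,i}\ge k$, split the samples into groups with sizes in $[k,2k)$. By the Berry–Esseen theorem, each group's mean error exceeds $\epsilon_k$ with probability at least $1/4$. Hence $\mathbb P_t(|\xi_{t,i}|>\epsilon_k)\ge4^{-s_{t,i}/k}$.

Since $k$ is arbitrary, $\sum_te^{-cs_{t,i}}<\infty$ for every $c>0$. Hoeffding's inequality and Borel–Cantelli now show that the sample variances converge to $\sigma_i^2$. Thus
$$s_{t,i}\sim\frac{\sigma_iS}{\nu\|v_t\|^2},\qquad n_t\sim\frac{S^2}{\nu\|v_t\|^2}.\tag{A6}$$

*Step 2: empirical laws converge.* Let $u_t$ be the displacement of $\theta_t$ from a nearest point of $\mathcal M$. Then $y_t=Hu_t+o(\|u_t\|)$ and $\|u_t\|\le C\|y_t\|$. So $y_t$ is within $o(\|y_t\|)$ of $\operatorname{range}(H)$, and $\Delta_t\sim\frac12y_t^{\mathsf T}H^+y_t$.

Let $Z_t$ be $\xi_t$ with each coordinate scaled to unit conditional variance. Its coordinates are conditionally independent, with bounded moments of every order. By Berry–Esseen and (A6), their distribution functions are within $C\|v_t\|$ of the Gaussian one. Moreover,
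$$z_{t+1}=Az_t+\sqrt\nu\|v_t\|BD^{1/2}Z_t+o(\|z_t\|)(1+\|Z_t\|).$$

Apply the strong law to a countable dense family of product test functions. It shows that every limit point of the empirical laws of $(z_t/\|z_t\|,Z_t)$ is the product of some law $\pi'$ with the standard Gaussian. The chain almost surely avoids zero, so the last display makes $\pi'$ stationary. Hence $\pi'=\pi$.

The empirical law of $(z_t,z_{t+1})/\|z_t\|$ therefore converges to the stationary law of $(z_0,z_1)$. Also $\|z_{t+1}\|/\|z_t\|\le C(1+\|Z_t\|)$ has bounded time averages. Truncating the logarithm from below gives
$$\limsup_T T^{-1}\ln\|z_T\|\le\gamma<0 .$$
In particular, $\|z_t\|\le t^{-2}$ eventually.

*Step 3: small denominators are rare.* For the averaged rule, repeat the small-ball argument of Lemma 1. The Berry–Esseen error replaces the bound $Cr/\tau$ for each coordinate by $C(r+\|z_t\|)/\tau$. Therefore
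$$\mathbb P_t(\|\chi_{t+1}\|\le r\|z_t\|)\le C(r+\|z_t\|)^{5/2}.$$
So $W_{t+1}=\|z_t\|/\|\chi_{t+1}\|$ satisfies $\mathbb P_t(W_{t+1}\ge w)\le Cw^{-5/2}$ for $w\le t$. It follows that $W_{t+1}<t$ eventually.

The strong law with $p=1.1$, applied to $\min(W_{t+1},t)^{9/4}$, shows that $W_t^{9/4}$ has bounded time averages. Inequality (A4) also holds for the algorithm, since $\nabla f$ is Lipschitz. Hence $(\|z_t\|/\|\chi_t\|)^{9/4}$ has bounded time averages.

For either rule, choose $i$ with $H_{ii}>0$. In a small ball around $\theta^*$, $\partial_if$ increases along coordinate $i$ with slope at least $H_{ii}/2$. The next step leaves this ball with conditional probability $O(\|z_t\|^2)$. Conditioning on the other coordinates of $\xi_t$ and using Berry–Esseen gives
$$\mathbb P_t(\|y_{t+1}\|\le r\|v_t\|)\le C(r+\|z_t\|).$$
Thus $\|y_{t+1}\|\ge t^{-2}\|v_t\|$ eventually. For the idealized rule, truncating at $2\ln t$ and applying the strong law shows that the squared negative part of $\ln(\|z_{t+1}\|/\|z_t\|)$ has bounded time averages.

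*Step 4: conclusion.* For both rules, $\ln(\|z_{t+1}\|/\|z_t\|)$ and $\Delta_t/\|v_t\|^2$ are now uniformly integrable under the empirical laws. Their time averages therefore converge to their stationary means.

Hence $\|z_t\|=e^{\gamma t+o(t)}$, and by Step 3 the same holds for $\|v_t\|$ and $\|y_t\|$. This gives $\rho=-2\gamma$. Equation (A6) gives $\ln N_T\sim\rho T$ and then (A5). ∎

Lemma 2 proves Theorem 1(b).

### 4. The speed limit

In the limiting chain, set $u_t=D^{-1/2}\big((bI-\alpha H)\chi_t-by_t\big)$. Substitution into (A2) gives
$$u_{t+1}=\mu u_t+b^2\sqrt\nu\,\|\chi_t\|Z_t .$$
The noise is isotropic and $\ln\|\cdot\|$ is subharmonic in dimension at least two. Therefore
$$\mathbb E\ln\|u_{t+1}\|\ge\ln\mu+\mathbb E\ln\|u_t\| .$$
Under $\pi$, (A3) gives $\mathbb E\ln\|\chi_0\|>-\infty$, and hence $\mathbb E\ln\|u_1\|>-\infty$. Since $\|u_t\|\le C\|z_t\|$, we obtain $t\gamma\ge t\ln\mu-C$ for all $t$. This proves (c). ∎

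## Appendix B: Proof of Theorem 2

By Lemma 2 it suffices to estimate $\rho$ and $Q$ for the limiting chain. In all four cases $h\asymp1/\kappa$, and $\Lambda\le h^{-C_0}$ for a fixed $C_0$. Set
$$q=1-h,\qquad m=\lfloor h^{-3/2}\rfloor .$$

We call an estimate *likely* if, for every fixed $K$, it holds with probability $1-O(h^K)$. The constants in the estimate may depend on $K$. Polynomially many likely estimates are jointly likely.

### 1. Second moments

In mode $j$, the averaged rule has
$$A^k(y,\chi)=\big((1-a_j)^ky,\ \mu^k\chi+c_{jk}y\big),\qquad c_{jk}=b\sum_{i<k}(1-a_j)^i\mu^{k-1-i}.$$
For $a_j>0$ we have $\max(a_j,b)-h\ge c\max(a_j,b)$, because $b/a$ stays away from $1$. Summing a geometric series gives
$$c_{jk}\le Cq^k\,\frac{b}{\max(a_j,b)} .\tag{B1}$$
In particular, $\|A^k\|\le Cq^k$ on $V$ for both rules.

Write $v(A^kBe_j)=\omega_{jk}e_j$. Then $\omega_{jk}=-a_j(1-a_j)^k$ for the idealized rule and $\omega_{jk}=b\mu^k-a_jc_{jk}$ for the averaged rule. Define
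$$\Gamma_j=\nu\sum_{k<m}q^{-2k-2}\omega_{jk}^2 .$$

**Lemma 3.** *For small $h$, $\max_j\Gamma_j\le2/3$ and $\Gamma_1\le1/24$.*

*Proof.* In cases (iii) and (iv), (B1) gives $|\omega_{jk}|\le Chq^k$. Hence $\Gamma_j=O(h^{1/2})$.

In case (i), $\Gamma_j=O(h^{1/4})$ when $a_j\le h^{7/8}$, which includes $j=1$. For larger $a_j$,
$$\Gamma_j\le\frac{\nu a_j^2}{(a_j-h)(2-a_j-h)}\le\frac{\nu\ell}{2-\ell}+o(1)=\frac12+o(1).$$

In case (ii), use $\omega_{jk}^2\le b^2\mu^{2k}+(a_jc_{jk})^2$. The first term contributes at most $\nu b+o(1)$. The second contributes $O(h^{1/4})$ when $a_j\le h^{7/8}$. Otherwise we use $a_jc_{jk}\le b$ and
$$\sum_kq^{-2k-2}a_jc_{jk}=\frac{a_jb}{(q^2-1+a_j)(q^2-\mu)}=1+o(1).$$
Thus $\Gamma_j\le2\nu b+o(1)\le1/25+o(1)$. ∎

The noise terms in
$$z_t=A^tz_0+\sum_{k<t}A^{t-1-k}B\xi_k\tag{B2}$$
are martingale differences. Therefore
$$\mathbb E\|v_t\|^2=\|v(A^tz_0)\|^2+\nu\sum_{k<t}\mathbb E\|v_k\|^2\sum_jp_j\omega_{j,t-1-k}^2 .$$
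Multiply by $q^{-2t}$, sum over $t<m$, and apply Lemma 3. This gives
$$\sum_{t<m}q^{-2t}\mathbb E\|v_t\|^2\le3\sum_{t<m}q^{-2t}\|v(A^tz_0)\|^2 .\tag{B3}$$
Using (B2) once more,
$$\mathbb E\|z_m\|^2\le Cm\,q^{2m}\|z_0\|^2 .\tag{B4}$$

### 2. The rate

We must rule out that feedback makes the chain decay faster than its slowest deterministic mode. The use of absolutely continuous noise to prevent such cancellation follows the idea of Ref. [15].

**Lemma 4.** *From any $z_0\ne0$, it is likely that*
$$\|z_t\|\ge e^{-C\ln^2h}\,q^t\|z_0\|\qquad\text{for all }t\le m .$$

*Proof.* Let $G_t$ be independent $d\times d$ matrices of independent standard Gaussians. Given the past, $G_tv_t$ has the law of $\|v_t\|Z_t$. We may therefore realize the chain as a product of independent *linear* maps:
$$z_{t+1}=M_tz_t,\qquad M_tz=Az+\sqrt\nu\,BD^{1/2}G_tv(z).$$

Define $\psi(z)=e_1^{\mathsf T}y$ if $h=a$, and $\psi(z)=e_1^{\mathsf T}\big(\chi+\frac b{a-b}y\big)$ if $h=b$. In both cases
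$$\psi(Az)=q\psi(z),\qquad|\psi(z)|\le C\|z\|,\qquad\psi(B\xi)=\beta\,e_1^{\mathsf T}\xi,\qquad|\beta|\asymp h .$$
For $t>s$, let
$$\phi_{s,t}=\frac{\psi(M_{t-1}\cdots M_{s+1}Be_1)}{\beta q^{t-s-1}} .$$
This is a martingale in $t$ with $\phi_{s,s+1}=1$. By (B3) with $z_0=Be_1$, its variance after $m$ steps is at most $3\Gamma_1\le1/8$. By Doob's inequality, it falls below $1/2$ during those steps with probability at most $1/2$.

Set $t_0=1$, and let $t_{i+1}$ be the first $t>t_i$ with $\phi_{t_i,t}<1/2$. Then $t_{i+1}\ge t_i+2$. Each stage uses fresh matrices, so $\mathbb P(t_i\le m)\le2^{-i}$. It is thus likely that only $O(\ln(1/h))$ stages begin by time $m$.

Now fix $s<t$. Condition on $z_s$, on the matrices after time $s$, and on the part of $\xi_s$ orthogonal to $e_1$. Then $e_1^{\mathsf T}\xi_s$ is Gaussian with variance at least $\nu p_{\min}\|v_s\|^2$. The quantity $\psi(z_t)$ is an affine function of it, with slope $\beta q^{t-s-1}\phi_{s,t}$.

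The bound on the Gaussian density and Lemma 1 make it likely that, for all $s<t\le m$,
$$\|z_t\|\ge h^Cq^{t-s}|\phi_{s,t}|\,\|v_s\|,\qquad\|v_t\|\ge h^C\|z_{t-1}\| .$$
After enlarging $C$, these give $\|z_t\|\ge h^Cq^{t-t_i}\|v_{t_i}\|$ for $t_i\le t<t_{i+1}$, and
$$\|v_{t_{i+1}}\|\ge h^Cq^{t_{i+1}-t_i}\|v_{t_i}\| .$$
Multiplying over the stages proves the lemma. ∎

By stationarity, $m\gamma=\mathbb E_\pi\ln(\|z_m\|/\|z_0\|)$. Jensen's inequality and (B4) bound this above by $m\ln q+O(\ln(1/h))$. Lemma 4 bounds it below by $m\ln q-O(\ln^2h)$. The exceptional event contributes $o(1)$ by Cauchy–Schwarz, since the logarithm has $L^2$ norm $O(m\ln(1/h))$. Hence
$$\rho=(2+o(1))h .$$
This proves all four rate statements. When $h=a$, (A5) becomes
$$\frac{\mathcal C}{\mathcal C_*}=(1+o(1))\frac{\kappa}{2-\ell}\,Q .\tag{B5}$$

### 3. Cases (i) and (ii)

Suppose a positive definite quadratic form $R$ satisfies $\mathbb ER(z_1)\le R(z_0)-c\|v_0\|^2$ for every $z_0$. Computing $\gamma$ in the norm $\sqrt R$ and using Jensen's inequality gives $\rho\ge c\,\mathbb E_\pi[\|v\|^2/R]$. A second application of Jensen's inequality gives
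$$\mathbb E_\pi\frac R{\|v\|^2}\ge\frac c\rho .\tag{B6}$$

In case (i), $2\lambda\Delta\le\|y\|^2$, so $Q\le1$. For the lower bound, take
$$R=\sum_{a_j>0}\frac{(e_j^{\mathsf T}y)^2}{a_j(2-a_j)}\le\frac\Delta\alpha+\frac{\|y\|^2}2 .$$
A direct computation gives
$$\mathbb ER(z_1)=R(z_0)-\Big(1-\nu\sum_j\frac{p_ja_j}{2-a_j}\Big)\|y_0\|^2\le R(z_0)-(1-\delta)\|y_0\|^2 .$$
By (B6), $Q\ge2a(1-\delta)/\rho-a=1-\delta-o(1)$. With (B5), this proves Eq. (4).

In case (ii), take $R=\Delta+\alpha'\|\chi\|^2/b$. Equation (A1) with $w=1$ gives $c=\alpha'(\frac12-\nu b)$. Hence
$$Q\ge\tfrac14(2-\ell)(1-2\nu b)-o(1),$$
and $\mathcal C/\mathcal C_*\ge(0.24-o(1))\kappa$.

### 4. Alignment with the slowest modes

From now on $b=xa$. Introduce
$$|z|^2=\|\chi\|^2+\sum_{a_j>0}\frac h{a_j}(e_j^{\mathsf T}y)^2,\qquad m_0=\lceil h^{-1}\ln^2h\rceil,\qquad\eta=h^{0.49}.$$
Then $h\|z\|^2\le|z|^2\le\|z\|^2$. By (B1), $c_{jk}\le Cq^kh/a_j$, so $|A^kz|\le Cq^k|z|$.

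**Lemma 5.** *From any $z_0$, it is likely that $|z_t-A^tz_0|\le\eta q^t|z_0|$ for all $t\le m_0$.*

*Proof.* Distinct modes are orthogonal in this norm, and
$$|A^kBe_j|^2=\omega_{jk}^2+ha_j(1-a_j)^{2k}.$$
Treating $a_j\le2h$ and $a_j>2h$ separately gives
$$\sum_{k<m_0}q^{-2k}|A^kBe_j|^2\le C(h+h^2m_0)\le Ch\ln^2h .$$

For Hilbert-space martingale differences and $p\ge2$, Burkholder's inequality [16] and Minkowski's inequality give
$$\Big\|\sum_kd_k\Big\|_{L^p}^2\le C_p\sum_k\|d_k\|_{L^p}^2 .$$
The $L^p$ and $L^2$ norms of a Gaussian vector are comparable, independently of dimension. Apply these facts to (B2), and let $Y=\max_{k\le m_0}q^{-k}\big\||z_k|\big\|_{L^p}$. We obtain
$$q^{-t}\big\||z_t-A^tz_0|\big\|_{L^p}\le C_p\sqrt h\,\ln(1/h)\,Y .$$
Thus $Y\le C|z_0|+o(1)Y$, so $Y\le C|z_0|$. Markov's inequality with large $p$ completes the proof. ∎

We next define a projection $P$ that commutes with $A$:
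$$Pz=\begin{cases}\Big(0,\ \chi+\displaystyle\sum_{a_j>0}\frac b{a_j-b}(e_j^{\mathsf T}y)e_j\Big),&x<1,\\[3mm]\displaystyle\sum_{0<a_j\le(a+b)/2}(e_j^{\mathsf T}y)\Big(e_j,\ \frac b{b-a_j}e_j\Big),&x>1.\end{cases}$$
For $x<1$, $A$ acts on the range of $P$ as multiplication by $q$. For $x>1$, the displayed vectors are orthogonal eigenvectors of $A$ with eigenvalues $1-a_j$.

In both cases $|Pz|\le C|z|$. The Hilbert norm
$$|z|_*^2=|Pz|^2+|z-Pz|^2$$
is therefore uniformly equivalent to $|\cdot|$. In this norm, $U=q^{-m_0}A^{m_0}P$ is self-adjoint with spectrum in $[0,1]$.

On $\ker P$, $A$ consists of blocks of size at most two, with eigenvalues in $[0,q-ch]$. Hence
$$|q^{-m_0}A^{m_0}z-Uz|\le h^{-C}e^{-c\ln^2h}|z| .\tag{B7}$$

**Lemma 6.** *Under $\pi$, it is likely that $|z-Uz|\le Ch^{1/10}|z|$.*

*Proof.* Start the chain from $\pi$. Put
$$J=\lceil h^{-1/4}\rceil,\qquad\zeta_i=q^{-im_0}z_{im_0},\qquad r_i=\frac{|\zeta_{i+1}|_*}{|\zeta_i|_*},$$
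and note that $(J+1)m_0\le m$. By Lemmas 4 and 5 and (B7), it is likely that
$$|\zeta_{i+1}-U\zeta_i|_*\le C\eta|\zeta_i|_*\quad(i\le J),\qquad\prod_{i<J}r_i\ge e^{-C\ln^2h}.$$
On this event, some $i<J$ has $r_i\ge1-Ch^{1/4}\ln^2h$.

Self-adjointness gives $|U^2\zeta|_*|\zeta|_*\ge|U\zeta|_*^2$. Hence $r_ir_{i+1}\ge r_i^2-C\eta$, and so $r_{i+1}\ge r_i-C\eta$ whenever $r_i\ge1/2$. By induction,
$$r_J\ge1-Ch^{1/4}\ln^2h-CJ\eta\ge1-h^{1/5}.$$
Since the spectrum of $U$ lies in $[0,1]$,
$$|\zeta_J-U\zeta_J|_*^2\le|\zeta_J|_*^2-|U\zeta_J|_*^2\le Ch^{1/5}|\zeta_J|_*^2 .$$
The direction of $\zeta_J$ has law $\pi$, which proves the claim. ∎

Because $2\lambda\Delta\le\|z\|^2$, Hölder's inequality and (A3) show that an event of probability $O(h^K)$ contributes $O(\Lambda^{8/9}h^{K/9})$ to $Q$. Taking $K$ large makes this smaller than any prescribed power of $h$. We may therefore compute $Q$ on likely events.

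### 5. Case (iii)

Here $h=a$, so $|z|^2=\|\chi\|^2+2\lambda\Delta$. The nonzero eigenvalues of $U$ satisfy
$$\left(\frac{1-a_j}q\right)^{m_0}\le e^{-m_0(a_j-a)} .$$
They are below $1/2$ unless $a_j\le a+1/m_0=(1+o(1))a$.

By Lemma 6, it is likely that $z$ lies within $O(h^{1/10})|z|$ of a combination of the eigenvectors $\big(e_j,\frac b{b-a_j}e_j\big)$ with $a_j=(1+o(1))a$. Every such combination, and hence $z$ itself, satisfies
$$\frac{2\lambda\Delta}{\|\chi\|^2}=\left(1-\frac1x\right)^2+o(1).$$
Thus $Q=(1-1/x)^2+o(1)$, and (B5) proves Eq. (5).

### 6. Case (iv)

Here $q=\mu$ and $U=P$. Start from $\pi$, rescale so that $\|\chi_0\|=1$, and condition on a starting point satisfying Lemma 6. Then
$$|z_0-(0,\chi_0)|=O(h^{1/10}).$$
Let $\tau$ be the first $k$ with $\big|\mu^{-k}\|\chi_k\|-1\big|>h^{1/20}$. Since $A^k(0,\chi_0)=\mu^k(0,\chi_0)$, Lemma 5 shows that $\tau>m_0$ is likely.

Define the stopped sum
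$$\tilde y=-\sum_{k<\min(m_0,\tau)}(I-\alpha H)^{m_0-1-k}\alpha H\xi_k .$$
For $a_j>0$, orthogonality of martingale differences gives
$$\begin{aligned}\mathbb E(e_j^{\mathsf T}\tilde y)^2&=\nu p_ja_j^2\sum_{k<m_0}(1-a_j)^{2(m_0-1-k)}\,\mathbb E\big[\|\chi_k\|^2;\,k<\tau\big]\\&=(1+o(1))\frac{\nu p_ja_j^2\,\mu^{2m_0}}{\mu^2-(1-a_j)^2},\end{aligned}$$
uniformly in $j$.

On $\{\tau>m_0\}$ we have $\|\chi_{m_0}\|=(1+o(1))\mu^{m_0}$. On the same event,
$$\mu^{-m_0}(y_{m_0}-\tilde y)=\mu^{-m_0}(I-\alpha H)^{m_0}y_0$$
is smaller than any power of $h$.

The fourth moment of $\mu^{-m_0}\|\tilde y\|$ is polynomially bounded in $1/h$, so the event $\{\tau\le m_0\}$ contributes negligibly to its second moment. All these errors are also negligible in relative terms, because the $j=1$ term below is at least a fixed power of $h$.

The direction of $z_{m_0}$ has law $\pi$, and $2\lambda\Delta=\sum_{a_j>0}(a/a_j)(e_j^{\mathsf T}y)^2$. Therefore
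$$Q=(1+o(1))\,\nu a\sum_{a_j>0}\frac{p_ja_j}{(a_j-b)(2-a_j-b)} .$$
Dividing by $\nu\rho=(2+o(1))\nu b$ proves Eq. (6).

Finally, let $x=1/2$. For $a_j\in[a,1]$ we have $a_j+a/a_j\le1+a$. Each denominator in Eq. (6) therefore satisfies
$$\Big(1-\frac a{2a_j}\Big)(2-a_j)=2+\frac a2-a_j-\frac a{a_j}\ge1-\frac a2 .$$
Since $\sum_jp_j=1$, we conclude that $\mathcal C\le(1+o(1))\,\mathcal C_*$. ∎
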